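\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\AC}{\mathsf{AAMLC}}
\newcommand{\Lmu}{\mathsf{L}_\mu}

\title{Arbitrary Action Model Logic with Common Knowledge\\ is Decidable on Finite $S5$-Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbitrary Action Model Logic with Common Knowledge (AAMLC) adds to epistemic logic common knowledge, action models, and a quantifier over all finite $S5$ action models. We show that on finite $S5$-models every formula of AAMLC can be effectively translated into the modal $\mu$-calculus. Hence model checking and satisfiability over finite $S5$-models are decidable. With two or more agents both problems are \textsc{Tower}-complete, while for a fixed formula model checking takes polynomial time. The same holds when the quantifiers may also change finitely many facts and restrict which agents learn. On finite $S5$-models, that extension has exactly the expressive power of the $\mu$-calculus. We also obtain uniform interpolation and a preservation theorem for the $\mu$-calculus over finite $S5$-models.
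\end{abstract}

\section{Introduction}

\textbf{Quantifying over Epistemic Events.}
Dynamic epistemic logics describe how knowledge changes when something happens. The simplest events are public announcements, which delete the states where the announced formula is false. \emph{Action models} \cite{bms} cover the general case, in which agents may be unsure which of finitely many events took place. A quantifier over events lets one ask whether an epistemic goal can be reached at all; see \cite{survey} for a survey. Quantifying over announcements gives \emph{arbitrary public announcement logic} (APAL) \cite{apal}, and quantifying over action models gives \emph{arbitrary action model logic} (AAML) \cite{hales13}.

The two logics behave very differently. Multi-agent APAL is undecidable \cite{french08,agotnes16}. The quantifier of AAML, on the other hand, can be eliminated. Hales \cite{hales13,hales16} showed that it is equivalent to the \emph{refinement} quantifier of \cite{vdf09,hfd12,rml}, and that for each goal one can synthesise a single action model that reaches the goal whenever it can be reached. So AAML is decidable, but it is no more expressive than basic epistemic logic.

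\textbf{Adding Common Knowledge.}
The purpose of communication is often to create or to prevent common knowledge, so one would like to have this operator together with the quantifiers \cite{agotnes23}. The cost can be very high. Galimullin and Kuijer \cite{gk} proved that satisfiability for APAL with common knowledge on $S5$-models is $\Sigma^1_1$-hard, and likewise for its group and coalition variants. Earlier, Kuijer \cite{kuijer17} had shown that the validities of arbitrary arrow update logic with common knowledge are not recursively enumerable. This raises the question whether $S5$ knowledge, common knowledge and freely nested quantifiers over events can be combined in a decidable setting at all.

The proof in \cite{gk} needs an infinite grid, and it needs the events to be public. We consider arbitrary events on finite models. Here even \emph{model checking} is not obviously decidable. A finite model has only finitely many submodels, but it can have infinitely many pairwise non-bisimilar updates.

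The natural approach is to follow Hales, replace action models by refinements, and use tree automata. Automata handle refinement quantifiers with fixed points over arbitrary Kripke models \cite{rml}, and bisimulation quantifiers over many classes of models \cite{french06}. On $S5$ this approach gives wrong answers. With common knowledge, the two quantifiers already disagree on a model with two states and two agents (Proposition~\ref{prop:gap}). The reason is that some goals can be reached only by infinite refinements.

\textbf{Overview of the paper and its results.}
Throughout, the set of agents is finite and all relations, including those of action models, are equivalences. Besides AAMLC we treat an extension AAMLC$^+$, whose quantifiers specify a group of agents who may learn and a finite set of facts that may change. We prove the following, \emph{over finite models}.
\begin{enumerate}
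\item AAMLC$^+$, and hence AAMLC, translates effectively into the modal $\mu$-calculus. Conversely, the $\mu$-calculus translates into AAMLC$^+$ (Theorem~\ref{thm:translation}).
\item Model checking and satisfiability are decidable for both logics, and \textsc{Tower}-complete if there are at least two agents. For a fixed formula, model checking takes polynomial time (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item The $\mu$-calculus has uniform interpolation. The formulas preserved by all purely epistemic events are those equivalent to a $\mu$-calculus formula without diamonds (Corollaries~\ref{cor:ui} and~\ref{cor:lt}).
\item With at least two agents, Hales' synthesis theorem fails for $\mu$-calculus goals, whatever preconditions are allowed. A fixed goal may need exponentially many events (Proposition~\ref{prop:synth}).
\end{enumerate}

The closest technique is due to Boja\'nczyk \cite{boj02}, who decided finite satisfiability for the $\mu$-calculus with backward modalities; see also \cite{bb12}. Two ideas used here are his. Finite models correspond to tree models on which least fixed points close within a uniform bound \cite{boj02}, and on regular trees such a bound can be replaced by a regular condition \cite{boj04}. Lemmas~\ref{lem:fold} and~\ref{lem:clique} are the versions we need. A satisfiability test deals only with an outermost quantifier. The new step is to show that the finite models from which a goal is finitely reachable are themselves defined by a single $\mu$-calculus formula, so that the construction can be repeated under negations and further quantifiers.

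\textbf{Outline of the paper.}
Section~\ref{sec:logic} defines the logics. Section~\ref{sec:main} contains the translation, its consequences and the lower bounds. Section~\ref{sec:discussion} discusses what remains open.

\section{Arbitrary Action Model Logic with Common Knowledge}\label{sec:logic}

Fix a finite set $A$ of agents and a countably infinite set $P$ of propositional variables.

\begin{definition}
A \emph{model} $M=(S,\sim,V)$ consists of a non-empty set $S$ of states, an equivalence relation $\sim_a$ on $S$ for each $a\in A$, and a valuation $V:P\to 2^S$. It is \emph{finite} if $S$ is. The classes of $\sim_a$ are called \emph{$a$-cells}. For $G\subseteq A$, the relation $\sim_G$ is the least equivalence containing $\sim_a$ for all $a\in G$. We write $M_s$ for $M$ pointed at $s$.
\end{definition}

\begin{definition}
An \emph{action model} $E$ consists of a finite non-empty set of events, an equivalence relation $\sim_a$ on events for each agent, and for each event $e$ a formula $\mathit{pre}(e)$ and an assignment $\mathit{post}(e)$ of truth values to finitely many variables. It is \emph{purely epistemic} if all these assignments are empty.

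The states of the \emph{update} $M\otimes E$ are the pairs $(s,e)$ with $M_s\models\mathit{pre}(e)$. We put $(s,e)\sim_a(t,f)$ iff $s\sim_a t$ and $e\sim_a f$. The valuation at $(s,e)$ is that at $s$, overwritten by $\mathit{post}(e)$.
\end{definition}

\begin{definition}
Let $G\subseteq A$ and let $Q\subseteq P$ be finite. We call $N_t$ a \emph{$(G,Q)$-refinement} of $M_s$ if there is a relation $Z$ between the states of $N$ and those of $M$ such that $tZs$ and, whenever $vZu$:
\begin{description}
\item[atoms] $v$ and $u$ agree on all variables outside $Q$;
\item[forth] for all $a\in A$ and $v'\sim_a v$ there is $u'\sim_a u$ with $v'Zu'$;
\item[back] for all $a\notin G$ and $u'\sim_a u$ there is $v'\sim_a v$ with $v'Zu'$.
\end{description}
A \emph{refinement} is an $(A,\varnothing)$-refinement.
\end{definition}

Thus only agents in $G$ may discard possibilities, and only facts in $Q$ may change. The case $G=Q=\varnothing$ is bisimilarity. Being a $(G,Q)$-refinement is transitive and invariant under bisimilarity. A submodel of $M$ that contains $s$, pointed at $s$, is a refinement of $M_s$.

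\begin{definition}
The language $\AC^+$ is given by
\[\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\square_a\varphi\mid\blacksquare_G\varphi\mid[E,e]\varphi\mid[\otimes^Q_G]\varphi,\]
where $p\in P$, $a\in A$, $G\subseteq A$, the set $Q\subseteq P$ is finite, and $e$ is an event of an action model $E$ whose preconditions are previously constructed formulas. The language $\AC$ is the fragment in which all action models are purely epistemic and the only quantifier is $[\otimes]:=[\otimes_A^\varnothing]$.

The duals of the boxes are written $\Diamond_a$, $\blacklozenge_G$, $\langle E,e\rangle$ and $\langle\otimes_G^Q\rangle$. We abbreviate $\blacksquare_A$ and $\blacklozenge_A$ to $\blacksquare$ and $\blacklozenge$. The announcement $[\psi]\varphi$ stands for $[E,e]\varphi$, where $E$ is purely epistemic and has a single event, with precondition $\psi$.
\end{definition}

\begin{definition}
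Variables and Boolean connectives are interpreted as usual, and
\begin{alignat*}{2}
&M_s\models\square_a\varphi&\quad\text{iff}\quad&M_t\models\varphi\text{ for all }t\sim_a s,\\
&M_s\models\blacksquare_G\varphi&\quad\text{iff}\quad&M_t\models\varphi\text{ for all }t\sim_G s,\\
&M_s\models[E,e]\varphi&\quad\text{iff}\quad&M_s\models\mathit{pre}(e)\text{ implies }(M\otimes E)_{(s,e)}\models\varphi,\\
&M_s\models[\otimes_G^Q]\varphi&\quad\text{iff}\quad&M_s\models[E,e]\varphi\text{ for all $(E,e)$ that are $(G,Q)$-admissible at }M_s.
\end{alignat*}
Here $(E,e)$ is \emph{$(G,Q)$-admissible} at $M_s$ if the preconditions of $E$ are quantifier-free, $E$ assigns only variables in $Q$, $M_s\models\mathit{pre}(e)$, and $(M\otimes E)_{(s,e)}$ is a $(G,Q)$-refinement of $M_s$.
\end{definition}

For $G=A$ the last condition is automatic. So $[\otimes]\varphi$ simply says that $\varphi$ holds after every purely epistemic event. The next lemma adapts an observation of van Ditmarsch and French \cite{vdf09}.

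\begin{lemma}\label{lem:realise}
Let $M$ be finite. Every finite $(G,Q)$-refinement $N_t$ of $M_s$ is bisimilar to $(M\otimes E)_{(s,e)}$ for some $(G,Q)$-admissible $(E,e)$ whose preconditions use no modalities other than the $\square_a$.
\end{lemma}

\begin{proof}
Let $Z$ witness the refinement. Since $M$ is finite, for each state $u$ there is a basic modal formula $\delta_u$ that holds in $M$ exactly at the states bisimilar to $u$. The events of $E$ are the pairs $(v,u)\in Z$, related componentwise. The event $(v,u)$ has precondition $\delta_u$ and gives the variables in $Q$ their values at $v$. Let $e=(t,s)$.

The map $(x,(v,u))\mapsto v$ from $M\otimes E$ to $N$ preserves valuations and relations. Suppose $v'\sim_a v$. By \textbf{forth} there is $u'\sim_a u$ with $v'Zu'$. As $x$ is bisimilar to $u$, some $x'\sim_a x$ is bisimilar to $u'$, and then $(x',(v',u'))\sim_a(x,(v,u))$. So the map is a bisimulation. In particular $(E,e)$ is admissible.
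\end{proof}

\begin{remark}
Every update of a finite model is finite. So on finite models the quantifiers range, up to bisimilarity, over exactly the \emph{finite} $(G,Q)$-refinements. This remains true if the preconditions are taken from any other language that contains basic epistemic logic, and our results do not depend on that choice.
\end{remark}

The word `finite' cannot be dropped.

\begin{proposition}\label{prop:gap}
Let $|A|\geq2$. There are $\lambda\in\AC$ and a two-state model $M_s$ such that some refinement of $M_s$ satisfies $\lambda$, but $M_s\not\models\langle\otimes\rangle\lambda$.
\end{proposition}

\begin{proof}
Fix distinct agents $a,b$. A \emph{forward step} goes from a $p$-state along $\sim_a$ to a $\neg p$-state, or from a $\neg p$-state along $\sim_b$ to a $p$-state. The formulas
\[\mathit{succ}:=(p\wedge\Diamond_a\neg p)\vee(\neg p\wedge\Diamond_b p),\qquad
\mathit{pred}:=(p\wedge\Diamond_b\neg p)\vee(\neg p\wedge\Diamond_a p)\]
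say that a forward step starts, respectively ends, at the current state. Let
\[\lambda:=\blacksquare(\mathit{succ}\wedge[\otimes]\blacklozenge\neg\mathit{pred}).\]
Let $M$ have a $p$-state $s$ and a $\neg p$-state, with all relations universal. Let $N$ have states $\mathbb N$, with $p$ true at the even numbers, $a$-cells $\{2i,2i+1\}$, $b$-cells $\{2i+1,2i+2\}$, and all remaining cells singletons. Other variables are false in both models. Then $N_0$ is a refinement of $M_s$. It satisfies $\lambda$: in any $\sim_A$-class of an update of $N$, a state with least first coordinate falsifies $\mathit{pred}$.

No finite model satisfies $\lambda$. Indeed, $\blacksquare\mathit{succ}$ yields a reachable cycle of forward steps, and the submodel on that cycle satisfies $\blacksquare\mathit{pred}$. By Lemma~\ref{lem:realise}, $[\otimes]\blacklozenge\neg\mathit{pred}$ fails on the cycle. Since all updates of $M$ are finite, $M_s\not\models\langle\otimes\rangle\lambda$.
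\end{proof}

Finally, $\Lmu$ is the modal $\mu$-calculus with modalities $\square_a$, given by
\[\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\square_a\varphi\mid\nu p.\varphi,\]
where $p$ occurs only positively in the body of $\nu p.\varphi$, and $\nu$ denotes the greatest fixed point. A formula of $\Lmu$ is invariant under bisimulations that respect its free variables.

\section{AAMLC is Decidable on Finite Models}\label{sec:main}

Fix $\varphi\in\Lmu$, a group $G$ and a finite set $Q\subseteq P$. Our main task is to express in $\Lmu$ that a finite model has a finite $(G,Q)$-refinement satisfying $\varphi$.

\subsection{Encoding Finiteness}

We use the standard game semantics of $\Lmu$ \cite{ej}. Present $\varphi$ by a finite set $K$ of \emph{labels}, an initial label $k_0$, priorities $\Omega:K\to\mathbb N$, and one clause for each label. A clause is either \emph{terminal} (a literal, $\top$ or $\bot$), or has one of the forms $k'\wedge k''$, $k'\vee k''$, $\square_a k'$, $\Diamond_a k'$. A label is \emph{odd} if its priority is. A \emph{position} in a model $N$ is a pair $(v,k)$ of a state and a label, and its priority is $\Omega(k)$.

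\begin{definition}
A \emph{strategy} on $N_t$ gives a set $Y_k$ of states for each label $k$ whose clause is a disjunction or a diamond. If the clause is $\Diamond_a k'$, then $Y_k$ must meet every $a$-cell. The \emph{moves} from $(v,k)$ depend on the clause of $k$:
\begin{itemize}
\item for $k'\wedge k''$, to $(v,k')$ and to $(v,k'')$;
\item for $k'\vee k''$, to $(v,k')$ if $v\in Y_k$, and to $(v,k'')$ otherwise;
\item for $\square_a k'$, to every $(u,k')$ with $u\sim_a v$;
\item for $\Diamond_a k'$, to every $(u,k')$ with $u\sim_a v$ and $u\in Y_k$.
\end{itemize}
A position is \emph{reachable} if a path of moves leads to it from $(t,k_0)$. The strategy is \emph{winning} if the clause of every reachable terminal position is true at its state, and on every infinite path from $(t,k_0)$ the highest priority that occurs infinitely often is even.
\end{definition}

We have $N_t\models\varphi$ iff there is a winning strategy on $N_t$. This is the adequacy and positional determinacy of the evaluation game. To obtain strategies in our format, let a move at $\Diamond_a k'$ pass through an auxiliary position consisting of the label and the current $a$-cell. A positional strategy then chooses one state in each cell.

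\begin{definition}
Given a strategy and an odd label $k$, write $v<_k u$ if $(v,k)$ is reachable and there is a non-empty path from $(v,k)$ to $(u,k)$ on which no priority exceeds $\Omega(k)$. A \emph{chain} is a set of states that are pairwise comparable in one of the relations $<_k$.
\end{definition}

Each $<_k$ is transitive. The condition on infinite paths says precisely that there is no infinite ascending sequence $v_0<_k v_1<_k\cdots$ for any odd $k$. In particular, for a winning strategy each $<_k$ is a strict partial order.

\begin{definition}
A winning strategy is \emph{tame} if there is also no infinite descending sequence $\cdots<_k v_1<_k v_0$ for any odd $k$. A winning strategy is \emph{bounded} if there is a finite bound on the size of its chains.
\end{definition}

An infinite linear order has an infinite ascending or descending sequence, so all chains of a tame strategy are finite. Boundedness is what produces finite models, whereas tameness is what monadic second-order logic (MSO) can express. We start with boundedness.

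\begin{lemma}\label{lem:fold}
Let $M$ be finite, and let $N_t$ be a $(G,Q)$-refinement of $M_s$ witnessed by a total function $h$ from the states of $N$ to those of $M$. If there is a bounded strategy on $N_t$, then some finite $(G,Q)$-refinement of $M_s$ satisfies $\varphi$.
\end{lemma}

\begin{proof}
Let $k$ be odd and let $\pi$ be a reachable position of priority at most $\Omega(k)$. Consider the paths from $\pi$ on which no priority exceeds $\Omega(k)$, and let $\rho_k(\pi)$ be the largest number of positions with label $k$ on such a path. The states of these positions are distinct and form a chain, so the numbers $\rho_k(\pi)$ have a common finite bound. For a move from $\pi$ to $\pi'$, both reachable and of priority at most $\Omega(k)$, we have
\begin{equation}\label{eq:rank}
\rho_k(\pi)\geq\rho_k(\pi'),\quad\text{with strict inequality if $\pi$ has label $k$.}
\end{equation}

The \emph{colour} of a state $v$ records $h(v)$, the variables of $Q$ true at $v$, the sets $Y_k$ that contain $v$, the labels $k'$ for which $(v,k')$ is reachable, and all defined values $\rho_k(v,k')$. There are finitely many colours, and the colour of a state determines its valuation. Let $\Gamma_a(v)$ be the set of colours in the $a$-cell of $v$, and let $v^*$ consist of the colour of $v$ together with $(\Gamma_a(v))_{a\in A}$.

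Define a finite model $N^*$ with the states $v^*$. The state $v^*$ has the colour and valuation of $v$, and $v^*\sim_a u^*$ iff $\Gamma_a(v)=\Gamma_a(u)$.

\medskip
\textbf{Claim.} The set of colours in the $a$-cell of $v^*$ is $\Gamma_a(v)$.

\textbf{Proof of the claim.} If $u\sim_a v$ then $u^*\sim_a v^*$, so every colour of $\Gamma_a(v)$ occurs. If $u^*\sim_a v^*$, then the colour of $u$ lies in $\Gamma_a(u)=\Gamma_a(v)$.

\medskip
By the claim, the map $v^*\mapsto h(v)$ inherits \textbf{atoms}, \textbf{forth} and \textbf{back} from $h$. So $N^*_{t^*}$ is a $(G,Q)$-refinement of $M_s$. The claim also shows that the sets $\{v^*\mid v\in Y_k\}$ form a strategy on $N^*_{t^*}$, and that for each of its moves from $(v^*,k)$ to $(u^*,k')$ there is a move in $N$ from $(v,k)$ to some $(u',k')$, where $u'$ has the colour of $u$.

By induction along paths, if $(v^*,k)$ is reachable in $N^*$, then $(v,k)$ is reachable in $N$. Hence the reachable terminal positions of $N^*$ are true. Moreover, \eqref{eq:rank} holds in $N^*$ for the numbers recorded in the colours. Suppose that on some infinite path from $(t^*,k_0)$ the highest recurring priority is odd, and let $k$ be a recurring label of that priority. From some point on, $\rho_k$ never increases along the path, and it decreases infinitely often. This is impossible, so the strategy is winning and $N^*_{t^*}\models\varphi$.
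\end{proof}

To pass from tame to bounded strategies we use definable relations on trees. For a finite alphabet $D$, we regard $D^*$ as the full tree with one successor function for each letter.

\begin{lemma}\label{lem:clique}
Let $R$ be a symmetric binary relation that is MSO-definable in $D^*$. If $R$ has arbitrarily large finite cliques, then it has an infinite clique.
\end{lemma}

\begin{proof}
We first recall a standard property of definable relations (cf.\ \cite{ls}). There is a homomorphism $\eta$ from $D^*$ to a finite monoid such that, whenever $u$ and $v$ have no common non-empty prefix,
\begin{equation}\label{eq:triple}
\text{the truth of $R(zu,zv)$ depends only on $\eta(z)$, $\eta(u)$ and $\eta(v)$.}
\end{equation}
To see this, take a nondeterministic parity automaton that recognises $R$ on trees with two marked nodes. Let $r(w)$ be the set of pairs $(q,q')$ for which there is a run on the unmarked tree, cut off at $w$, that starts in $q$, reaches $w$ in $q'$, and is accepting on all infinite branches. Then $r(ww')$ is the composition of $r(w)$ and $r(w')$. Let $\eta(w)$ record $r(w)$, whether $w$ is empty, and, if it is not, its first letter and the value of $r$ on the rest of $w$. This defines a congruence of finite index. Splitting a run at $z$, at the children of $z$ and at the marked nodes gives \eqref{eq:triple}.

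Now let $C_1$ be a large finite clique. Given $C_i$ with at least two elements, let $z_i$ be the longest common prefix of its elements. Choose a letter $d$ for which $C_{i+1}:=C_i\cap z_idD^*$ is as large as possible, and choose $z_iu_i\in C_i\setminus C_{i+1}$. Since $|C_{i+1}|\geq(|C_i|-1)/|D|$, this goes on for as many steps as we wish if $C_1$ is large enough. For $i<j$ write $z_j=z_iy_{ij}$. The word $y_{ij}$ is non-empty and has no common non-empty prefix with $u_i$.

Colour the pair $i<j$ by $(\eta(z_i),\eta(u_i),\eta(y_{ij}))$. For large $C_1$, Ramsey's theorem gives $i<j<l$ such that all three pairs have the same colour. With $z=z_i$, $u=u_i$ and $y=y_{ij}$ we get
\[\eta(zy)=\eta(z),\qquad\eta(yy)=\eta(y),\qquad\eta(u_j)=\eta(u).\]
We know that $R(zu,zyu_j)$. For $m<m'$, the words $zy^m$, $u$, $y^{m'-m}u$ have the same images under $\eta$ as $z$, $u$, $yu_j$. So \eqref{eq:triple} gives $R(zy^mu,zy^{m'}u)$, and $\{zy^mu\mid m\in\mathbb N\}$ is an infinite clique.
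\end{proof}

\subsection{Encoding the Quantifier}

A \emph{Kripke structure} is like a model, but with arbitrary relations. The \emph{$\omega$-expansion} $T(M_s)$ of a pointed Kripke structure is the tree of all sequences
\[s\,(a_1,i_1,s_1)\cdots(a_n,i_n,s_n),\]
where $n\geq0$, $i_j\in\mathbb N$, and $s_j$ is an $a_j$-successor of $s_{j-1}$, with $s_0=s$. There is an $a$-edge from a node $v$ to each of its children $v(a,i,u)$. We write $h(v)$ for the last state of $v$, and give $v$ the valuation of $h(v)$. We use two classical results.

\begin{fact}[Janin and Walukiewicz \cite{jw}]\label{fact:jw}
From an MSO sentence $\chi$ one can compute $\theta\in\Lmu$, whose free variables occur in $\chi$, such that for all pointed Kripke structures, $M_s\models\theta$ iff $T(M_s)\models\chi$.
\end{fact}

The construction goes through automata on trees of arbitrary branching \cite{wal02} and needs one nondeterminisation for each block of quantifiers. For a fixed number of quantifier alternations it therefore takes elementary time. We use this only for the \textsc{Tower} upper bound.

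\begin{fact}[Rabin \cite{rabin}]\label{fact:rabin}
If some tuple of subsets of $D^*$ satisfies a given MSO formula, then so does a tuple of regular subsets.
\end{fact}

Consider a tree with $a$-edges for $a\in A$, a set $X$ of nodes, and subsets $\bar X=(X_q)_{q\in Q}$ of $X$. They determine a model $N(X,\bar X)$ with set of states $X$. Two states are $\sim_a$-related if they are connected inside $X$ by $a$-edges, taken in either direction. A variable $q\in Q$ is true on $X_q$, and the other variables keep their values. Let $\chi$ state that there are sets $X$, $\bar X$ and $(Y_k)$ such that
\begin{enumerate}
\item[(i)] $X$ contains the root, is closed under parents, and is closed under $a$-children for all $a\notin G$;
\item[(ii)] $(Y_k)$ is a tame strategy on $N(X,\bar X)$, pointed at the root.
\end{enumerate}

This is an MSO sentence. The relations $\sim_a$, and hence the moves, are MSO-definable. A set of positions is a $K$-tuple of sets of nodes, so reachability and the relations $<_k$ are definable too. Tameness says that reachable terminal positions are true and that, for each odd $k$, every non-empty set of states has an element with no $<_k$-successor in the set and an element with no $<_k$-predecessor in the set.

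The sentence $\chi$ has size polynomial in $|\varphi|+|Q|$, and its number of quantifier alternations is bounded by a constant. The only propositional variables it mentions are the free variables of $\varphi$ outside $Q$.

\begin{lemma}\label{lem:there}
If a model $M_s$ has a finite $(G,Q)$-refinement satisfying $\varphi$, then $T(M_s)\models\chi$.
\end{lemma}

\begin{proof}
Let $N_t$ be such a refinement, witnessed by $Z$. We define $X$ and a map $g$ from $X$ to the states of $N$ level by level, so that $g(v)Zh(v)$ always holds. The root is in $X$ and is mapped to $t$. For $v\in X$, $a\in A$ and $u\sim_a h(v)$, consider the finite set
\[C=\{n\mid n\sim_a g(v)\text{ and }nZu\}.\]
If $C\neq\varnothing$, put all children $v(a,i,u)$, $i\in\mathbb N$, into $X$, and let $g$ map them onto $C$. Otherwise put none of them into $X$. By \textbf{back}, the second case arises only for $a\in G$, so (i) holds. Let $X_q$ consist of the nodes $v\in X$ for which $q$ is true at $g(v)$.

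The map $g:N(X,\bar X)\to N$ preserves valuations. It sends each $a$-cell into an $a$-cell, because it sends $a$-edges to $\sim_a$-related pairs. By \textbf{forth}, it sends it onto that cell.

Take a winning strategy on $N_t$. The preimages of its sets under $g$ form a strategy on $N(X,\bar X)$, and $g$ maps moves to moves. So reachable terminal positions are true, and $v<_k v'$ implies $g(v)<_k g(v')$. In $N$, each $<_k$ is a strict partial order on a finite set. Hence $N(X,\bar X)$ has no infinite $<_k$-sequence in either direction, and (ii) holds.
\end{proof}

\begin{lemma}\label{lem:back}
If $M$ is a finite model and $T(M_s)\models\chi$, then $M_s$ has a finite $(G,Q)$-refinement satisfying $\varphi$.
\end{lemma}

\begin{proof}
Let $D=\{\#\}\cup(A\times S)$, which is finite. Code the node $s(a_1,i_1,s_1)\cdots(a_n,i_n,s_n)$ by the word
\[\#^{i_1}(a_1,s_1)\cdots\#^{i_n}(a_n,s_n).\]
The set of codes, the edge relations and the valuation of each variable are MSO-definable in $D^*$. So (i) and (ii) amount to an MSO condition on subsets of $D^*$. By Fact~\ref{fact:rabin}, we can choose the witnesses $X$, $\bar X$ and $(Y_k)$ to be regular.

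Regular sets are MSO-definable. Hence, for each odd $k$, comparability in $<_k$ is MSO-definable in $D^*$. It has no infinite clique, since the strategy is tame. By Lemma~\ref{lem:clique}, its cliques have bounded size. As $K$ is finite, the strategy is bounded.

The map $h:N(X,\bar X)\to M$ satisfies \textbf{atoms} by definition. It satisfies \textbf{forth} because the relations of $M$ are equivalences, and \textbf{back} by (i). Now apply Lemma~\ref{lem:fold}.
\end{proof}

Let $\exists^Q_G\varphi\in\Lmu$ be the formula that Fact~\ref{fact:jw} produces from $\chi$. Lemmas~\ref{lem:there} and~\ref{lem:back} show that for all finite models $M$,
\begin{equation}\label{eq:elim}
M_s\models\exists^Q_G\varphi\quad\text{iff}\quad\text{some finite $(G,Q)$-refinement of $M_s$ satisfies }\varphi.
\end{equation}

\begin{theorem}\label{thm:translation}
From every $\psi\in\AC^+$ one can compute a formula of $\Lmu$ that is equivalent to $\psi$ on finite $S5$-models and whose free variables occur in $\psi$. Conversely, from every formula of $\Lmu$ one can compute a formula of $\AC^+$ that is equivalent to it on finite $S5$-models.
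\end{theorem}

\begin{proof}
For the first part we use induction. Updates of finite models are finite, so we may assume that the immediate subformulas and preconditions have already been replaced by formulas of $\Lmu$. The Boolean cases and $\square_a$ are trivial, and $\blacksquare_G\varphi$ becomes $\nu x.(\varphi\wedge\bigwedge_{a\in G}\square_a x)$ for a fresh $x$.

The $\mu$-calculus is closed under $[E,e]$, as in \cite{vbi}. Use labels $(k,f)$ of priority $\Omega(k)$, where $f$ is an event. Boolean clauses keep the event. A literal whose variable is assigned by $\mathit{post}(f)$ becomes $\top$ or $\bot$. The clause $\square_a k'$ becomes $\bigwedge_{f'\sim_a f}\square_a(\neg\mathit{pre}(f')\vee(k',f'))$, and diamonds are treated dually. Then $[E,e]\varphi$ is equivalent to $\neg\mathit{pre}(e)\vee(k_0,e)$.

Finally, $\langle\otimes_G^Q\rangle\varphi$ is equivalent to $\exists_G^Q\varphi$ on finite models, by Lemma~\ref{lem:realise}, the bisimulation invariance of $\varphi$, and \eqref{eq:elim}.

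For the converse we define fixed points by bisimulation quantifiers, following \cite{dh}. It suffices to show that on finite models
\[\nu x.\varphi\quad\text{is equivalent to}\quad\langle\otimes^{\{x\}}_\varnothing\rangle\bigl(x\wedge\blacksquare(x\to\varphi)\bigr).\]
From left to right, make $x$ true exactly on the greatest fixed point and apply Lemma~\ref{lem:realise}. From right to left, the $x$-states in the current $\sim_A$-class of the update form a post-fixed point, so $\nu x.\varphi$ holds in the update. The update is bisimilar to the original model except for $x$, which is not free in $\nu x.\varphi$.
\end{proof}

In particular, all formulas of $\AC^+$ are invariant under bisimulations between finite models.

The \emph{model checking} problem asks whether $M_s\models\psi$, for a finite $M$ in which only finitely many variables are ever true. The \emph{finite satisfiability} problem asks whether $\psi$ is true in some finite pointed model. The class \textsc{Tower} consists of the problems solvable in time bounded by a tower of exponentials of elementary height, and hardness refers to elementary reductions \cite{schmitz}.

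\begin{theorem}\label{thm:upper}
On $S5$-models, model checking and finite satisfiability for $\AC^+$ are decidable and belong to \textsc{Tower}. For a fixed formula, model checking takes polynomial time.
\end{theorem}

\begin{proof}
Each step of the translation takes time bounded by one fixed elementary function of the formulas obtained so far. So the whole translation takes time bounded by a tower of height $O(|\psi|)$. A formula of $\Lmu$ can be evaluated on a finite model by iterating its fixed points. This takes exponential time in general and polynomial time for a fixed formula.

Let $Q$ be the set of variables of $\psi$. By Theorem~\ref{thm:translation}, in a finite model of $\psi$ we may make all other variables false. The result is an $(A,Q)$-refinement of the one-state model in which every variable is false. Hence $\psi$ is finitely satisfiable iff that model satisfies $\langle\otimes_A^Q\rangle\psi$.
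\end{proof}

D'Agostino and Hollenberg \cite{dh} proved uniform interpolation and a {\L}o\'s--Tarski theorem for $\Lmu$ over Kripke structures. We obtain counterparts over finite $S5$-models.

\begin{corollary}\label{cor:ui}
$\Lmu$ has uniform interpolation over finite $S5$-models. That is, for $\varphi\in\Lmu$ and finite $Q$ one can compute $\theta\in\Lmu$, whose free variables are free variables of $\varphi$ outside $Q$, with the following property. For every $\psi\in\Lmu$ with no free variable in $Q$, the formula $\varphi\to\psi$ is valid on finite $S5$-models iff $\theta\to\psi$ is.
\end{corollary}

\begin{proof}
Take $\theta=\exists^Q_\varnothing\varphi$. By \eqref{eq:elim}, $\varphi\to\theta$ is valid on finite models. Also by \eqref{eq:elim}, a finite model of $\theta$ is bisimilar, except for $Q$, to a finite model of $\varphi$. The two models agree on $\psi$.
\end{proof}

Call a formula of $\Lmu$ \emph{universal} if its negation normal form contains no diamonds.

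\begin{corollary}\label{cor:lt}
Let $\psi\in\AC^+$. Then $\psi\to[\otimes]\psi$ is valid on finite $S5$-models iff $\psi$ is equivalent on these models to a universal formula of $\Lmu$.
\end{corollary}

\begin{proof}
For purely epistemic $E$, a winning strategy for a universal formula pulls back along the projection from $M\otimes E$ to $M$. This gives the direction from right to left.

Conversely, suppose that $\psi\to[\otimes]\psi$ is valid on finite models. The trivial event gives the opposite implication. So $\psi$ is equivalent on finite models to $\neg\exists^\varnothing_A\varphi$, where $\varphi$ translates $\neg\psi$. For $G=A$, the sentence $\chi$ only asserts that a certain subtree exists, so it stays true when the tree is enlarged. Thus $\neg\exists^\varnothing_A\varphi$ is preserved under substructures of arbitrary Kripke structures. By \cite{dh}, every formula of $\Lmu$ with this property is equivalent to a universal one.
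\end{proof}

\subsection{Encoding Words and Trees}

We turn to lower bounds. Fix distinct agents $a$ and $b$. In the models constructed below, each state satisfies exactly one variable, its \emph{sort}, and every cell that we do not describe is a singleton. By Lemma~\ref{lem:realise} and Theorem~\ref{thm:translation}, we may read $[\otimes]$ as `in all finite refinements'.

Satisfiability of first-order sentences over non-empty finite binary words, with atomic formulas $x\leq y$ and $\mathit{one}(x)$, is \textsc{Tower}-hard \cite{stockmeyer,schmitz}. Let $\alpha$ be such a sentence in prenex form, with variables $x_1,\dots,x_n$ quantified in this order. We use the sorts $\mathsf{first}$, $\mathsf{last}$, $\mathsf{in}$, $\mathsf{out}$, $\mathsf{zero}$, $\mathsf{one}$ and $m_1,\dots,m_n$.

For a word $w=w_1\cdots w_\ell$ and a tuple $\bar\jmath=(j_1,\dots,j_r)$ of positions, where $0\leq r\leq n$, the model $W(w,\bar\jmath)$ has $a$-cells $C_1,\dots,C_\ell$. The cell $C_j$ consists of
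\begin{itemize}
\item an \emph{entry}, of sort $\mathsf{first}$ if $j=1$ and of sort $\mathsf{in}$ otherwise;
\item an \emph{exit}, of sort $\mathsf{last}$ if $j=\ell$ and of sort $\mathsf{out}$ otherwise;
\item a state of sort $\mathsf{zero}$ or $\mathsf{one}$, according to the letter $w_j$;
\item a state of sort $m_i$ for each $i>r$, and for each $i\leq r$ with $j_i=j$.
\end{itemize}
For $j<\ell$, the exit of $C_j$ and the entry of $C_{j+1}$ form a $b$-cell. The model is pointed at its $\mathsf{first}$-state, and we write $W(w)$ when $r=0$. Choosing a value for $x_i$ corresponds to deleting all $m_i$-states but one. Define
\begin{align*}
\mathit{word}:={}&\blacksquare\bigl(\Diamond_a(\mathsf{first}\vee\mathsf{in})\wedge\Diamond_a(\mathsf{last}\vee\mathsf{out})\wedge\Diamond_a(\mathsf{zero}\vee\mathsf{one})\\
&\qquad\wedge(\mathsf{in}\to\Diamond_b\mathsf{out})\wedge(\mathsf{out}\to\Diamond_b\mathsf{in})\bigr),\\
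\mathit{before}(i,q):={}&\blacksquare[\neg\Diamond_a m_i](\mathsf{first}\to\blacksquare\neg q),\\
\gamma_r:={}&\mathit{word}\wedge\bigwedge_{i\leq r}\mathit{before}(i,\mathsf{last})\wedge\bigwedge_{i>r}\blacksquare\Diamond_a m_i,\\
\mathit{endless}:={}&\blacksquare\bigl(\Diamond_a\mathsf{out}\wedge(\mathsf{out}\to\Diamond_b\mathsf{in})\bigr),\\
\gamma:={}&\gamma_0\wedge[\otimes]\neg\mathit{endless}.
\end{align*}
The formula $\mathit{before}(i,q)$ says that every path from a $\mathsf{first}$-state to a $q$-state meets an $a$-cell containing an $m_i$-state. As in \cite{gk}, it cuts the model with an announcement and inspects the remainder with common knowledge.

Clearly $W(w,j_1,\dots,j_r)\models\gamma_r$. Also $W(w)\models\gamma$, because in a refinement satisfying $\mathit{endless}$ one could walk past $C_\ell$. Let $U$ be the model with one state of each sort and all relations universal, pointed at its $\mathsf{first}$-state. Every $W(w)$ is a refinement of $U$.

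\begin{lemma}\label{lem:words}
Let $\bar\jmath=(j_1,\dots,j_r)$.
\begin{enumerate}
\item[(a)] A refinement of $W(w,\bar\jmath)$ that satisfies $\gamma_r$ is bisimilar to $W(w,\bar\jmath)$.
\item[(b)] If $r<n$ and a refinement $N_t$ of $W(w,\bar\jmath)$ satisfies $\gamma_{r+1}$, then $W(w,\bar\jmath,j)$ is a refinement of $N_t$ for some $j$.
\item[(c)] If a finite refinement $N_t$ of $U$ satisfies $\gamma$, then some $W(w)$ is a refinement of $N_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Restrict the witnessing relation $Z$ to the $\sim_A$-class of the distinguished state of the refinement. We check \textbf{back} for all agents. Let $vZu$ with $u\in C_j$. Singleton cells of $u$ are matched by $v$ itself. The states in any cell of $u$ have different sorts. So, by \textbf{forth}, it is enough to find each of these sorts in the corresponding cell of $v$.

The formula $\mathit{word}$ supplies the entry, the exit, the letter and the $b$-neighbour. The last conjunct of $\gamma_r$ supplies $m_i$ for $i>r$. Suppose now that $i\leq r$ and $j_i=j$, but the $a$-cell of $v$ has no $m_i$-state. Using $\mathit{word}$, walk from $v$ through entries and exits back to a $\mathsf{first}$-state and forward to a $\mathsf{last}$-state. Each state on this path lies in the $a$-cell of $v$ or is $Z$-related to a state outside $C_j$. In both cases it falsifies $\Diamond_a m_i$. This contradicts $\mathit{before}(i,\mathsf{last})$.

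(b) Starting at $t$ and using $\mathit{word}$, choose $a$-cells $B_1,\dots,B_\ell$ of $N$, with entries and exits that form a path from $t$ to a $\mathsf{last}$-state. By \textbf{forth}, every sort in $B_j$ occurs in $C_j$. Each $B_j$ contains the letter $w_j$ and the sorts $m_i$ for $i>r+1$. For each $i\leq r+1$, some $B_j$ contains an $m_i$-state, by $\mathit{before}(i,\mathsf{last})$. If $i\leq r$, then necessarily $j=j_i$. Take the index $j$ obtained for $i=r+1$. Map each $a$-cell of $W(w,\bar\jmath,j)$ into the corresponding cell of $N$, preserving sorts and using the chosen entries and exits. This map satisfies \textbf{atoms} and \textbf{forth}.

(c) Define the \emph{accessible} $a$-cells inductively. The cell of $t$ is accessible, and so is the cell of any $\mathsf{in}$-state that is $b$-related to an $\mathsf{out}$-state of an accessible cell. If no accessible cell contains a $\mathsf{last}$-state, then by $\mathit{word}$ the union of the accessible cells is a submodel satisfying $\mathit{endless}$. This contradicts $\gamma$. So a finite sequence of such steps leads from $t$ to a cell with a $\mathsf{last}$-state. Choose a letter in each cell of the sequence. This gives a word $w$ and, as in (b), a map from $W(w)$ to $N$.
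\end{proof}

\begin{theorem}\label{thm:lower}
With at least two agents, model checking and finite satisfiability on $S5$-models are \textsc{Tower}-complete, both for $\AC$ and for $\AC^+$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, it remains to prove hardness for $\AC$. Put
\[\mathit{choose}(\delta,\psi):=\langle\otimes\rangle\bigl(\delta\wedge[\otimes](\delta\to\psi)\bigr).\]
Write $\forall$ as $\neg\exists\neg$. Translate the subformulas of $\alpha$ by commuting with the Boolean connectives and setting
\[(x_i\leq x_{i'})^\circ:=\mathit{before}(i,m_{i'}),\qquad
\mathit{one}(x_i)^\circ:=\blacklozenge(m_i\wedge\Diamond_a\mathsf{one}),\qquad
(\exists x_i\beta)^\circ:=\mathit{choose}(\gamma_i,\beta^\circ).\]
We show by induction that if $\beta$ lies in the scope of exactly $r$ quantifiers and $\bar\jmath$ has length $r$, then
\[W(w,\bar\jmath)\models\beta^\circ\quad\text{iff}\quad w\models\beta[\bar\jmath].\]
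For atomic formulas $r=n$, and the equivalence is read off the model. The Boolean cases are immediate. Consider $\exists x_{r+1}\beta$.

Suppose $w\models\beta[\bar\jmath,j]$. The submodel $W(w,\bar\jmath,j)$ satisfies $\gamma_{r+1}$ and, by induction, $\beta^\circ$. By Lemma~\ref{lem:words}(a), each of its finite refinements that satisfies $\gamma_{r+1}$ is bisimilar to it, and so satisfies $\beta^\circ$. Hence $W(w,\bar\jmath)\models\mathit{choose}(\gamma_{r+1},\beta^\circ)$.

Conversely, let $N_t$ be a finite refinement of $W(w,\bar\jmath)$ that satisfies $\gamma_{r+1}\wedge[\otimes](\gamma_{r+1}\to\beta^\circ)$. By Lemma~\ref{lem:words}(b), some $W(w,\bar\jmath,j)$ is a refinement of $N_t$. It satisfies $\gamma_{r+1}$, and therefore $\beta^\circ$. By induction, $w\models\beta[\bar\jmath,j]$.

The same argument, with part (c) in place of (b), shows that $U\models\mathit{choose}(\gamma,\alpha^\circ)$ iff some word satisfies $\alpha$. This is a polynomial-time reduction to model checking.

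For finite satisfiability, let $\mathit{one\_sort}$ say that exactly one sort holds, and consider
\[\mathsf{first}\wedge\blacksquare\mathit{one\_sort}\wedge\mathit{choose}(\gamma,\alpha^\circ).\]
Given a finite model of this formula, restrict it to the current $\sim_A$-class and make all variables other than the sorts false. The result still satisfies the formula and is a refinement of $U$. Since refinements compose, the formula is finitely satisfiable iff it holds in $U$.
\end{proof}

If a finite model satisfies $\langle\otimes\rangle\psi$, then Theorem~\ref{thm:upper} lets us find a suitable action model by enumeration. In the terminology of \cite{aus}, this solves \emph{local} synthesis on finite models. \emph{Global} synthesis, where one action model serves for all models, is impossible for fixed point goals.

\begin{proposition}\label{prop:synth}
Let $|A|\geq2$. There are a formula $\theta\in\Lmu$ and, for each $n\geq1$, a pointed $S5$-model with $4n+1$ states, such that some purely epistemic action model brings about $\theta$ there, but every such action model has at least $2^n$ events.
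\end{proposition}

\begin{proof}
The model has $a$-cells $C_0,\dots,C_n$ and is pointed in $C_0$. For each $i<n$ and $d\in\{L,R\}$, there is a $b$-cell consisting of a state of sort $d$ in $C_i$ and a state of sort $d'$ in $C_{i+1}$. The cell $C_n$ also contains one state of sort $z$. Put
\[\square_d\psi:=\square_a(d\to\square_b(d'\to\psi)),\qquad\square_d^-\psi:=\square_a(d'\to\square_b(d\to\psi)).\]
Let $(x,y)$ be the least solution of
\[x=\square_L x\wedge(\Diamond_a z\to y),\qquad y=\square_L^-\square_R x\wedge\square_R^-y,\]
which is definable in $\Lmu$. Let $\theta:=x\wedge\blacksquare\bigl(\Diamond_a z\vee(\neg\square_L\bot\wedge\neg\square_R\bot)\bigr)$.

Unfold the model into the complete binary tree of depth $n$. It has one $a$-cell for each node, and each cell other than the root keeps only the primed state that links it to its parent. This is a finite refinement. In it, the dependencies between the values of $x$ and $y$ follow the depth-first traversal of the tree, with $x$ for entering a node and $y$ for leaving it. The traversal terminates, so $\theta$ holds at the root. By Lemma~\ref{lem:realise}, some action model brings about $\theta$.

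Now take any purely epistemic update that satisfies $\theta$. By the second conjunct, we can map the nodes of the tree to $a$-cells of the update so that the root goes to the current cell, $L$-edges and $R$-edges are respected, and the leaves go to cells with a $z$-state. Each step of the traversal is mapped to a dependency. Along a dependency, the stage at which a value enters the least fixed point strictly decreases. So the cells of the $2^n$ leaves enter $x$ at different stages, and they are therefore distinct. The update thus has at least $2^n$ copies of the single $z$-state, and these come from different events.
\end{proof}

\section{Discussion}\label{sec:discussion}

On finite $S5$-models, common knowledge and unrestricted nesting of quantifiers over action models can be combined without losing decidability. Table~\ref{tab:results} collects the results.

\begin{table}[h]
\centering
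\begin{tabular}{lcc}
 & AAMLC & AAMLC$^+$\\
\hline
Model checking (Thm.~\ref{thm:lower}) & \textsc{Tower}-complete & \textsc{Tower}-complete\\
Model checking, fixed formula (Thm.~\ref{thm:upper}) & in P & in P\\
Finite satisfiability (Thm.~\ref{thm:lower}) & \textsc{Tower}-complete & \textsc{Tower}-complete\\
Expressive power (Thm.~\ref{thm:translation}) & at most $\Lmu$ & exactly $\Lmu$\\
\end{tabular}
\caption{Results on finite $S5$-models with at least two agents.}
\label{tab:results}
\end{table}

The proof shows why announcements behave differently. An announcement must treat indistinguishable states alike, and the grid formulas of \cite{gk} use this to make two paths meet. An action model can copy a state and treat the copies independently. That is what allows us to work on the $\omega$-expansion in Lemma~\ref{lem:there}. The remaining trace of finiteness is tameness: the unfolding of a least fixed point must be well-founded backwards as well as forwards.

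Finiteness of the initial model is used in Lemmas~\ref{lem:realise}, \ref{lem:fold} and~\ref{lem:back}, and we make no claim about the satisfiability problem over arbitrary models. We leave two questions about finite models open. The first is which fragment of $\Lmu$ corresponds to AAMLC itself. The second is whether the formulas valid on finite models, which form a decidable set, have a natural finitary axiomatisation.

\end{document}
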